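# EXTREMAL CHARACTERIZATIONS OF ASPLUND SPACES WITHOUT SEPARABLE REDUCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Mordukhovich and Shao that a Banach space is Asplund if and only if it satisfies the extremal principle for finite systems of closed sets, stated either with Fréchet normals or with $\varepsilon$-normals. The proof starts from the definition of an Asplund space and uses no separable reduction, renorming, or subdifferential sum rule.

## 1. INTRODUCTION

A real Banach space $X$ is *Asplund* if each continuous convex function on $X$ has a dense set of points of Fréchet differentiability. Mordukhovich and Shao [16] showed that these are exactly the spaces in which closed sets satisfy a generalized Euler equation near each of their locally extremal points.

For spaces with an equivalent Fréchet smooth norm, such an extremal principle goes back to Kruger and Mordukhovich [14]. An Asplund space need not have such a norm [13], and the proofs known to us get around this by passing to separable subspaces. The original proof quotes Fabian's fuzzy sum rule [7], which rests on separable reduction and the Borwein–Preiss principle [1]. Fabian and Mordukhovich [11] later reduced the extremal principle itself to the separable case; see also [15, Section 2.2]. The reduction was streamlined by means of rich families in [8] and by Cúth and Fabian [2].

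Each of these arguments needs four ingredients: the separability of the duals of separable subspaces, a smooth renorming of those subspaces, a variational argument in the smooth norm, and a reduction theorem that carries Fréchet normals or subgradients back to the whole space.

In this paper we replace all four by one application of Baire's theorem. We show that, given a nonempty closed bounded subset $A$ of an Asplund space, a generic convex function that is bounded on bounded sets attains its minimum on $A$ at a point where it is Fréchet differentiable. The negative of the derivative is then a Fréchet normal to $A$. This gives the extremal principle for any finite number of sets at once. The converse follows from a single inequality for $\varepsilon$-normals to a hypograph.

Apart from Baire's theorem and textbook facts on convex and Lipschitz functions, the only result we quote is Ekeland's principle. Section 2 proves two known auxiliary facts, Section 3 states the theorem and the sources of the ideas used, and Section 4 contains the proof.

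## 2. NORMALS AND SECOND DIFFERENCES

All spaces are real Banach spaces. We write $B$ and $B^*$ for the closed unit balls of a space and its dual, and $B_r(x):=x+rB$. For a closed set $\Omega\subset X$, a point $x\in\Omega$, and $\varepsilon\ge0$, put

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{y\to x,\ y\in\Omega\setminus\{x\}}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$

This is the set of *$\varepsilon$-normals*, and $\widehat N(x;\Omega):=\widehat N_0(x;\Omega)$ is the cone of *Fréchet normals*. The definition gives

$$\widehat N(x;\Omega)+\varepsilon B^*\subset\widehat N_\varepsilon(x;\Omega).\tag{2.1}$$

It also shows that $-g'(x)\in\widehat N(x;\Omega)$ whenever $g$ attains its minimum on $\Omega$ at $x$ and is Fréchet differentiable there.

We use Ekeland's principle [5] in the following form. *Let $q\ge0$ be continuous on a closed set $A$, let $\gamma,\lambda>0$, and let $\bar z\in A$ satisfy $q(\bar z)\le\gamma\lambda$. Then there is $w\in A\cap B_\lambda(\bar z)$ such that $q(w)\le q(z)+\gamma\|z-w\|$ for all $z\in A$.*

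A continuous convex function $g$ on a space $Z$ is locally Lipschitz and has a subgradient at every point. If it is bounded on bounded sets, then it is Lipschitz on bounded sets; see [18]. Define

$$\omega(g,z,r):=\sup_{\|h\|\le r}\frac{g(z+h)+g(z-h)-2g(z)}{r},\qquad \omega(g,z):=\inf_{r>0}\omega(g,z,r).$$

By convexity, $\omega(g,z,r)$ is nondecreasing in $r$. For a subgradient $z^*$ of $g$ at $z$ and $h\neq0$ we have

$$0\le g(z+h)-g(z)-\langle z^*,h\rangle\le\|h\|\,\omega(g,z,\|h\|).$$

This yields the familiar criterion

$$g\text{ is Fréchet differentiable at }z\iff\omega(g,z)=0.\tag{2.2}$$

The first proposition is a form of the classical fact that finite products of Asplund spaces are Asplund [17].

**2.1. Proposition.** *Let $Z$ be the direct sum of closed subspaces $Z_1,\dots,Z_n$. Suppose that for each $i$, each continuous convex $f$ on $Z_i$, and each $\eta>0$, the set $\{u\in Z_i\mid\omega(f,u)<\eta\}$ is dense in $Z_i$. Then $Z$ is Asplund. In particular, $X^n$ is Asplund if $X$ is.*

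*Proof.* Let $g$ be continuous and convex on $Z$, and define $\omega_i$ like $\omega$, but with $h$ restricted to $Z_i$. Consider the sets $\{z\mid\omega_i(g,z)<1/k\}$ for $i\le n$ and $k\in\mathbf N$. They are open, because $\omega_i(g,\cdot,r)$ is continuous near a given point once $r$ is small. They are dense, by the hypothesis applied to the functions $u\mapsto g(z+u)$ on $Z_i$. By Baire's theorem their intersection is dense.

Let $z$ lie in this intersection, and write $h=h_1+\dots+h_n$ with $h_i\in Z_i$. Since $\|h_i\|=O(\|h\|)$, convexity gives

$$g(z+h)+g(z-h)-2g(z)\le\frac1n\sum_{i=1}^n\big[g(z+nh_i)+g(z-nh_i)-2g(z)\big]=o(\|h\|).$$

Now apply (2.2). $\square$

The second proposition is a one-sided version of a lemma of Fabian and Preiss [12]; see also [9]. The idea of its proof, to choose a point where a directional derivative is nearly maximal, comes from that line of work.

**2.2. Proposition.** *Let $d$ be a Lipschitz function on an open ball $V$ of an Asplund space $Z$, and let $\varepsilon>0$. Then there are $u\in V$ and $u^*\in Z^*$ such that*

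$$d(u+v)\ge d(u)+\langle u^*,v\rangle-\varepsilon\|v\|\quad\text{for all sufficiently small }v\in Z.$$

*Proof.* Put

$$D(u,h):=\liminf_{t\downarrow0}\frac{d(u+th)-d(u)}{t},\qquad p(h):=\sup_{u\in V}D(u,h).$$

The function $p$ is positively homogeneous, and $|p(h)|\le L\|h\|$, where $L$ is a Lipschitz constant of $d$. A Lipschitz function on a segment is the integral of its derivative, so

$$d(y)-d(x)\le p(y-x)\quad\text{for all }x,y\in V.\tag{2.3}$$

Two applications of (2.3) give $d(u+th+tk)-d(u)\le tp(h)+tp(k)$ for small $t>0$. Hence $p$ is sublinear and continuous, and so it has a Fréchet derivative $u^*$ at some point $e$. Choose $\rho>0$ and then $u\in V$ such that

$$p(e-h)\le p(e)-\langle u^*,h\rangle+\varepsilon\rho/2\quad\text{whenever }\|h\|=\rho,\qquad D(u,e)>p(e)-\varepsilon\rho/2.$$

By (2.3), for all small $t>0$ and all $h$ of norm $\rho$,

$$d(u+th)-d(u)\ge d(u+te)-d(u)-t\,p(e-h)\ge\langle u^*,th\rangle-\varepsilon\|th\|.\qquad\square$$

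## 3. EXTREMAL PRINCIPLES

Let $\Omega_1,\dots,\Omega_n$, $n\ge2$, be closed subsets of $X$. A common point $\bar x$ of these sets is *locally extremal* if there are a neighborhood $U$ of $\bar x$ and sequences $a_{ik}\to0$ $(k\to\infty)$, $i=1,\dots,n$, such that

$$U\cap\bigcap_{i=1}^n(\Omega_i-a_{ik})=\emptyset\quad\text{for every }k.\tag{3.1}$$

We keep the terminology of [16].

**3.1. Definition.** The space $X$ satisfies the *$F$-extremal principle* if, for every such system, every locally extremal point $\bar x$, and every $\varepsilon>0$, there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in\widehat N(x_i;\Omega_i)+\varepsilon B^*$ with

$$x_1^*+\dots+x_n^*=0,\qquad\|x_1^*\|+\dots+\|x_n^*\|=1.\tag{3.2}$$

It satisfies the *$F_\varepsilon$-extremal principle* if the same is true with the weaker requirement $x_i^*\in\widehat N_\varepsilon(x_i;\Omega_i)$.

**3.2. Theorem** (Mordukhovich and Shao [16]). *For a Banach space $X$, the following conditions are equivalent:*

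(i) *$X$ is Asplund;*

(ii) *$X$ satisfies the $F$-extremal principle;*

(iii) *$X$ satisfies the $F_\varepsilon$-extremal principle.*

The proof in the next section borrows several ideas. The opening use of Ekeland's principle in (i) $\Rightarrow$ (ii) follows [14, 16]. The Baire category scheme of Lemma 4.1 is that of Deville, Godefroy and Zizler [3], and Deville and Procházka [4] used it with convex perturbations. Ekeland and Lebourg [6] applied $\varepsilon$-subgradients to the value function of a perturbed problem.

In the smooth variational principle of [3], the perturbations are smooth from the outset. Here they are not, and differentiability at the minimizer is itself shown to be generic. This is done by an infimal convolution in Step 3 of Lemma 4.1. We have not found that step, or the lemma, in the literature.

For (iii) $\Rightarrow$ (i), the splitting of $X$ into a hyperplane and a line is taken from [16]. Fabian and Mordukhovich [10] shortened that implication by testing the principle on a set built from a rough equivalent norm, which exists in every non-Asplund space. Lemma 4.2 adapts their test to an arbitrary continuous convex function, so that no renorming theorem is needed.

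## 4. PROOF OF THE THEOREM

We prove one lemma for each direction. Let $\mathcal C(Z)$ be the set of convex functions $Z\to\mathbf R$ that are bounded on bounded sets, with the topology of uniform convergence on bounded sets. This topology is given by the complete metric $\sum_k2^{-k}\min\{1,\sup_{kB}|f-g|\}$.

**4.1. Lemma.** *Let $A$ be a nonempty closed bounded subset of an Asplund space $Z$. Then every $g$ in a dense $G_\delta$ subset of $\mathcal C(Z)$ attains its minimum on $A$ at a point where $g$ is Fréchet differentiable.*

*Proof.* Put $S(g,\eta):=\{z\in A\mid g(z)<\inf_Ag+\eta\}$, and for $\varepsilon>0$ define

$$\begin{aligned}
\mathcal U_\varepsilon&:=\{g\in\mathcal C(Z)\mid \operatorname{diam}S(g,\eta)<\varepsilon\text{ for some }\eta>0\},\\
\mathcal V_\varepsilon&:=\{g\in\mathcal C(Z)\mid \sup\nolimits_{z\in S(g,\eta)}\omega(g,z,r)<\varepsilon\text{ for some }\eta,r>0\}.
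\end{aligned}$$

Suppose that $g\in\mathcal U_{1/k}\cap\mathcal V_{1/k}$ for all $k\in\mathbf N$. Then a minimizing sequence for $g$ on $A$ is Cauchy, so it converges to a minimizer $z\in A$. This point lies in every $S(g,\eta)$. Hence $\omega(g,z)=0$, and $g$ is Fréchet differentiable at $z$ by (2.2). By Baire's theorem, it remains to show that all the sets $\mathcal U_\varepsilon$ and $\mathcal V_\varepsilon$ are open and dense.

*Step 1: both sets are open.* If $|f-g|\le\delta\le\eta/4$ on $A+rB$, then $S(f,\eta/2)\subset S(g,\eta)$, and $\omega(f,z,r)\le\omega(g,z,r)+4\delta/r$ for all $z\in A$. This proves openness.

*Step 2: $\mathcal U_{5\varepsilon}$ is dense.* Given $f\in\mathcal C(Z)$ and $\gamma>0$, take $w\in S(f,\gamma\varepsilon)$ and put $g:=f+\gamma\|\cdot-w\|$. Every $z\in S(g,\gamma\varepsilon)$ satisfies

$$f(z)+\gamma\|z-w\|<f(w)+\gamma\varepsilon<f(z)+2\gamma\varepsilon,$$

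so $\|z-w\|<2\varepsilon$. Thus $g\in\mathcal U_{5\varepsilon}$. Since $A$ is bounded, $g\to f$ as $\gamma\to0$.

*Step 3: $\mathcal V_{7\varepsilon}$ is dense.* Let $f\in\mathcal C(Z)$ and $0<\delta<1$. The value function

$$d(u):=\inf_{z\in A}f(z+u)$$

is Lipschitz on $B$. Proposition 2.2 gives $u$ with $\|u\|<\delta$, a functional $u^*$, and $r>0$ such that

$$d(u+v)\ge d(u)+\langle u^*,v\rangle-\varepsilon\|v\|\quad\text{for }\|v\|\le2r.\tag{4.1}$$

Decrease $r$ so that $2r(1+\|u^*\|+2\varepsilon)\le\delta$, and set

$$F(z,v):=f(z+u+v)-\langle u^*,v\rangle+2\varepsilon\|v\|,\qquad g(z):=\inf_{\|v\|\le2r}F(z,v).$$

The function $g$ is convex because $F$ is jointly convex. If $E$ is bounded and $f$ is $L$-Lipschitz on $E+2B$, then $|g-f|\le(2L+1)\delta$ on $E$. So $g\in\mathcal C(Z)$, and $g\to f$ as $\delta\to0$.

By (4.1),

$$F(z,v)\ge d(u)+\varepsilon\|v\|\quad\text{for }z\in A,\ \|v\|\le2r.\tag{4.2}$$

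Together with $g(z)\le F(z,0)=f(z+u)$, this shows that $\inf_Ag=d(u)$. Now let $z\in S(g,\varepsilon r)$, and choose $v\in2rB$ with $F(z,v)<d(u)+\varepsilon r$. Then $\|v\|<r$ by (4.2). For $\|h\|\le r$, the vectors $v\mp h$ therefore lie in $2rB$, and

$$g(z\pm h)\le F(z\pm h,v\mp h)\le F(z,v)\pm\langle u^*,h\rangle+2\varepsilon r<g(z)\pm\langle u^*,h\rangle+3\varepsilon r.$$

Adding the two inequalities gives $\omega(g,z,r)\le6\varepsilon$. Hence $g\in\mathcal V_{7\varepsilon}$. $\square$

The second lemma turns $\varepsilon$-normals into approximate differentiability.

**4.2. Lemma.** *Let $X$ satisfy the $F_\varepsilon$-extremal principle, and let $X=H\oplus\mathbf Re$, where $H$ is a closed subspace and $\|e\|=1$. Then for each continuous convex $f$ on $H$ and each $\eta>0$, the set $\{u\in H\mid\omega(f,u)<\eta\}$ is dense in $H$.*

*Proof.* Fix $\bar u\in H$ and define

$$\varphi(u+te):=f(u)-t\quad(u\in H,\ t\in\mathbf R),\qquad\Omega:=\{x\mid\varphi(x)\ge0\},\qquad\bar x:=\bar u+f(\bar u)e.$$

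Since $\bar x\in\Omega$ and $\bar x+te\notin\Omega$ for $t>0$, the point $\bar x$ is locally extremal for the pair $\Omega,\{\bar x\}$. Choose $\rho>0$ and $L\ge1$ such that $\varphi$ is $L$-Lipschitz on $B_{2\rho}(\bar x)$, and let $0<\varepsilon<\min\{\rho,1/(16L)\}$. The hypothesis provides $x\in\Omega\cap B_\varepsilon(\bar x)$ and $x^*\in\widehat N_\varepsilon(x;\Omega)$ with $\|x^*\|=1/2$. Put $\lambda:=\langle x^*,e\rangle$. Since $x-te\in\Omega$ for $t>0$, we have $\lambda\ge-\varepsilon$.

For small $h\in X$, the point $y:=x+h+(\varphi(x+h)-\varphi(x))e$ satisfies $\varphi(y)=\varphi(x)\ge0$ and $\|y-x\|\le2L\|h\|$. The definition of an $\varepsilon$-normal gives $\langle x^*,y-x\rangle\le2\varepsilon\|y-x\|$ once $h$ is small enough. Thus

$$\langle x^*,h\rangle+\lambda\big(\varphi(x+h)-\varphi(x)\big)\le4L\varepsilon\|h\|\quad\text{for all small }h\in X.\tag{4.3}$$

It follows that $1/2\le L|\lambda|+4L\varepsilon$, so $|\lambda|>1/(4L)>\varepsilon$. Since $\lambda\ge-\varepsilon$, we conclude that $\lambda>1/(4L)$.

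Let $u$ be the component of $x$ in $H$. Adding (4.3) for $h$ and $-h$ in $H$ gives $\omega(f,u)\le32L^2\varepsilon$. As $\varepsilon\to0$, this bound tends to $0$ and $u\to\bar u$. $\square$

*Proof of Theorem* 3.2. (i) $\Rightarrow$ (ii). Let $\bar x$, $U$, and $a_{ik}$ be as in (3.1). It suffices to treat $0<\varepsilon\le1$ with $B_{2\varepsilon}(\bar x)\subset U$. Put $\gamma:=\varepsilon/12$. Give $Z:=X^n$ the maximum norm, so that $Z^*$ carries the sum norm. By Proposition 2.1, $Z$ is Asplund. Fix $k$ such that $a:=(a_{1k},\dots,a_{nk})$ satisfies $\|a\|\le\gamma\varepsilon/4$, and set

$$A:=\prod_{i=1}^n\big(\Omega_i\cap B_\varepsilon(\bar x)\big),\qquad\bar z:=(\bar x,\dots,\bar x),$$

$$Pz:=(z_1-z_n,\dots,z_{n-1}-z_n,0),\qquad q(z):=\|P(z-a)\|.$$

The map $P$ is a projection of norm at most $2$, and its kernel is the diagonal of $X^n$. We have $q>0$ on $A$. Indeed, if $z\in A$ and $q(z)=0$, then the vectors $z_i-a_{ik}$ all equal one point of $B_{2\varepsilon}(\bar x)$, contrary to (3.1).

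Since $q(\bar z)\le2\|a\|\le\gamma\varepsilon/2$, Ekeland's principle gives $w\in A\cap B_{\varepsilon/2}(\bar z)$ such that the function $f:=q+2\gamma\|\cdot-w\|\in\mathcal C(Z)$ satisfies

$$f(z)\ge f(w)+\gamma\|z-w\|\quad\text{for all }z\in A.\tag{4.4}$$

Put $m:=q(w)=f(w)>0$.

By Lemma 4.1, there are $g_j\to f$ in $\mathcal C(Z)$ and minimizers $z^j$ of $g_j$ on $A$ at which $g_j$ is Fréchet differentiable. By (4.4),

$$\gamma\|z^j-w\|\le f(z^j)-f(w)\le2\sup_A|g_j-f|\to0.$$

Consequently,

$$\langle g_j'(z^j),h\rangle\le g_j(z^j+h)-g_j(z^j)\longrightarrow f(w+h)-f(w),$$

where the convergence is uniform for $\|h\|\le m$. For a large $j$, the point $z:=z^j$ and the functional $z^*:=-g_j'(z^j)\in\widehat N(z;A)$ therefore satisfy $\|z-\bar z\|<\varepsilon$ and

$$-\langle z^*,h\rangle\le q(w+h)-m+3\gamma m\quad\text{for }\|h\|\le m.\tag{4.5}$$

Varying one coordinate at a time, and using $\|z_i-\bar x\|<\varepsilon$, we get $z_i^*\in\widehat N(z_i;\Omega_i)$ for each $i$.

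We apply (4.5) twice. For diagonal $h$ we have $q(w+h)=m$. For $h=-P(w-a)$ we have $\|h\|=m$ and $q(w+h)=0$. These two choices give, respectively,

$$\|z_1^*+\dots+z_n^*\|\le3\gamma,\qquad\|z_1^*\|+\dots+\|z_n^*\|\ge1-3\gamma.$$

Let $y^*:=\frac1n\sum_iz_i^*$ and $s:=\sum_i\|z_i^*-y^*\|$. Then $s\ge1-6\gamma\ge1/2$. The functionals $x_i^*:=(z_i^*-y^*)/s$ satisfy (3.2). Moreover, $z_i^*/s\in\widehat N(z_i;\Omega_i)$ and $\|y^*\|/s\le6\gamma\le\varepsilon$. This proves (ii) with $x_i:=z_i$.

(ii) $\Rightarrow$ (iii). This is the inclusion (2.1).

(iii) $\Rightarrow$ (i). We may assume that $X\ne\{0\}$ and write $X=H\oplus\mathbf Re$ as in Lemma 4.2. By that lemma, the summand $H$ satisfies the hypothesis of Proposition 2.1. So does $\mathbf Re$, since a convex function on a line is differentiable outside a countable set. Hence $X$ is Asplund. $\square$

## References

1. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

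2. M. Cúth and M. Fabian, *Separable reduction of Fréchet subdifferentiability in Asplund spaces*, arXiv:1505.07604.

3. R. Deville, G. Godefroy, and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.

4. R. Deville and A. Procházka, *A parametric variational principle and residuality*, J. Funct. Anal. **256** (2009), 3568–3587.

5. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

6. I. Ekeland and G. Lebourg, *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces*, Trans. Amer. Math. Soc. **224** (1976), 193–216.

7. M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolinae **30** (1989), 51–56.

8. M. Fabian and A. D. Ioffe, *Separable reductions and rich families in the theory of Fréchet subdifferentials*, J. Convex Anal. **23** (2016), 631–648.

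9. M. Fabian, P. D. Loewen, and X. Wang, *$\varepsilon$-Fréchet differentiability of Lipschitz functions and applications*, J. Convex Anal. **13** (2006), 695–709.

10. M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal. **6** (1998), 381–406.

11. M. Fabian and B. S. Mordukhovich, *Separable reduction and extremal principles in variational analysis*, Nonlinear Anal. **49** (2002), 265–292.

12. M. Fabian and D. Preiss, *On intermediate differentiability of Lipschitz functions on certain Banach spaces*, Proc. Amer. Math. Soc. **113** (1991), 733–740.

13. R. Haydon, *A counterexample to several questions about scattered compact spaces*, Bull. London Math. Soc. **22** (1990), 261–268.

14. A. Y. Kruger and B. S. Mordukhovich, *Extremal points and Euler equations in nonsmooth optimization*, Dokl. Akad. Nauk BSSR **24** (1980), 684–687. (Russian)

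15. B. S. Mordukhovich, *Variational analysis and generalized differentiation I: Basic theory*, Grundlehren Math. Wiss., vol. 330, Springer, Berlin, 2006.

16. B. S. Mordukhovich and Y. Shao, *Extremal characterizations of Asplund spaces*, Proc. Amer. Math. Soc. **124** (1996), 197–205.

17. I. Namioka and R. R. Phelps, *Banach spaces which are Asplund spaces*, Duke Math. J. **42** (1975), 735–750.

18. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd ed., Lecture Notes in Math., vol. 1364, Springer, Berlin, 1993.
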